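\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SBS}{\mathrm{SBS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Continuous predictions characterize the subdistribution beta-Stacy process on arbitrary time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arf\`e, Peluso and Muliere showed that a particular system of reinforced urns generates their discrete-time subdistribution beta-Stacy prior for competing risks. We extend their theorem to arbitrary time scales and compact sets of causes, and we prove a converse. Specifically, we show that i) a prediction rule which is exchangeable from every history, local in time and left-continuous in each observation generates the same law as an urn system with idempotent reinforcement; ii) when the prior mean has full support, continuity and the absence of anticipation already force this form; and iii) the priors in i) form a conjugate class under right censoring. Predictive survival probabilities are assumed positive, but no linearity, time homogeneity or absolute continuity is assumed. The results extend Dempsey and McCullagh's characterization of the harmonic process, which concerns a single cause and homogeneous Markov risk sets.
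\end{abstract}

\section{Introduction}

In a competing risks study, one records for each patient the time of a first event and its cause. These times are rarely exact. Whether two deaths are recorded as simultaneous, or as occurring a moment apart and in which order, is often an accident of measurement. It is reasonable to ask that the prognosis for a new patient be insensitive to such accidents, that is, that it be a continuous function of the data.

Several nonparametric priors are available for such studies. For a single cause, the classical choices are the neutral to the right processes of \citet{Doksum}, notably the beta process of \citet{Hjort} and the beta-Stacy process of \citet{WM97}. \citet[Section 5]{Hjort} also treated Markov chains, \citet{James} extended neutral to the right processes to general marks, and \citet{KJW} introduced the beta-Dirichlet process. More recently, \citet{DLP} modelled cause-specific hazard rates as hierarchical kernel mixtures. On the predictive side, \citet{MSW00,MSW03} generated beta-Stacy priors by reinforcement in discrete and continuous time. Building on this, \citet[Theorem 3.1]{APM} proved that a recurrent chain of P\'olya urns, with one urn for each integer time and one colour for each of $k$ causes besides survival, generates an exchangeable sequence. Its prior is their subdistribution beta-Stacy process. They proposed a continuous-time version as future work. Their theorem takes the urn as given, and so does not say which properties of the predictions single it out.

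In this paper we give such properties. Theorem \ref{thm:main} shows that three descriptions of a sequence are equivalent. The first is that it is generated by a rule which is exchangeable from every history, local in time and left-continuous. The second is that it is generated by an urn system whose reinforcement is idempotent, preserves the prior mean and is left-continuous. The third is that its prior is a subdistribution beta-Stacy process with such a reinforcement. The prior mean may be discrete, continuous or mixed in time, the causes may form any compact metric space, and failure need not be certain. The theorem of \citet{APM} is a special case of one implication, and Corollary \ref{cor:discrete} is its converse. When the prior mean has full support, Theorem \ref{thm:full} needs less. It is then enough that the sequence be exchangeable, that its predictions be continuous, and that predictions up to time $t$ use only the follow-up data up to time $t$.

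The closest earlier result is due to \citet{DM}; see Theorem 2.8 of their preprint. They showed that an exchangeable survival process with a time-homogeneous Markov risk set has weakly continuous predictions only if it is a harmonic process or is i.i.d. The idea of comparing tied failures with nearly tied ones is theirs. \citet{Dempsey} represented the time-homogeneous exchangeable Markov multi-state processes and built examples from harmonic processes. Both papers start from a homogeneous L\'evy-type representation. In continuous time this excludes fixed atoms, and hence the priors of \citet{APM}. Our converse works directly with the predictions, and it shows that continuity also determines the laws of the jumps at fixed atoms. Predictive characterizations of the whole neutral to the right class were given by \citet{WM99} and \citet{DER}. Idempotent reinforcement appears in the work of \citet{Berti} and \citet{SS}, where the predictions are assumed to be of urn form. Our construction of the prior uses the standard posterior calculus of \citet{Hjort} and \citet{James}. The main contribution is the converse.

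Before starting, we remark on the time scale. A prediction rule will accept data at all positive times, even if the prior lives on a grid. This is what gives continuity a meaning in discrete time. We also assume throughout that no finite data set makes survival beyond a finite time impossible, just as \citet{APM} assume that every urn contains balls of the survival colour.

\section{The subdistribution beta-Stacy process on a general time scale}\label{sec:def}

Let $E$ be a compact metric space of causes, for example $\{1,\ldots,k\}$, and let $0\notin E$ be an extra colour denoting survival. Observations lie in $\X=((0,\infty)\times E)\cup\{\infty\}$, where $(t,c)\to\infty$ means $t\to\infty$. We write $T(y)\in(0,\infty]$ for the time of $y\in\X$ and $|\mu|$ for the total mass of a measure $\mu$. Spaces of measures carry the weak topology. A function of $(t,c)$ is \emph{left-continuous} if it is continuous along all sequences $(t_j,c_j)\to(t,c)$ with $t_j\le t$.

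A probability $F$ on $\X$ is \emph{regular} if $S(t)=F(T>t)>0$ for all $t<\infty$. Its \emph{hazard} is $\Lambda(dt,dc)=F(dt,dc)/S(t-)$. Hazards are exactly the measures with $\Lambda((0,t]\times E)<\infty$ and $\Lambda(\{t\}\times E)<1$ for all $t$, and $F$ is recovered from the product integral $S(t)=\prod_{(0,t]}(1-\Lambda(ds,E))$ \citep{GJ}. Throughout, $F_0$ is a regular probability with survival function $S_0$ and hazard $A$, and $a_t(dc)=A(\{t\},dc)$.

\begin{definition}
A \emph{reinforcement} is a Borel family of finite kernels $R_t(c,de)$ on $E$, $t>0$, whose mass $m(t)=R_t(c,E)$ does not depend on $c$. Set $K_t=R_t/m(t)$, with $K_t(c,\cdot)=\delta_c$ if $m(t)=0$, and set $\eps(t)=m(t)/S_0(t-)$. The reinforcement is \emph{compatible} with $F_0$ if
\begin{equation}\label{eq:compatible}
K_t^2=K_t\ \text{ for all } t,\qquad F_0K=F_0.
\end{equation}
Here $(\mu K)(dt,de)=\int_{c\in E}\mu(dt,dc)K_t(c,de)$, and mass at $\infty$ is left unchanged. The reinforcement is \emph{diagonal} if $K_t(c,\cdot)=\delta_c$ for all $t$ and $c$.
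\end{definition}

\begin{definition}\label{def:sbs}
Let $R$ be compatible with $F_0$. Let $\Pi$ be a Poisson process on $(0,\infty)\times E\times(0,1)$ with intensity
\[
\nu(dt,dc,dw)=\one\{a_t=0,\ \eps(t)>0\}\,\frac{A(dt,dc)}{\eps(t)}\,w^{-1}(1-w)^{1/\eps(t)-1}dw .
\]
For $t$ in the countable set $J=\{t:a_t\neq0,\ \eps(t)>0\}$, let $W_t$ be a Dirichlet process on $E\cup\{0\}$ with parameter $(a_t+(1-|a_t|)\delta_0)/\eps(t)$. Take all these objects independent, and let $\tilde F$ have hazard
\begin{equation}\label{eq:hazard}
\tilde\Lambda=\one\{\eps=0\}A+\sum_{(t,c,w)\in\Pi}w\,\delta_{(t,c)}+\sum_{t\in J}\delta_t\otimes W_t|_E .
\end{equation}
Then $F=\tilde FK$ is a \emph{subdistribution beta-Stacy process}, and we write $F\sim\SBS(R,F_0)$.
\end{definition}

We denote the law of $\tilde\Lambda$ by $Q(A,\eps)$. Since $\Ex\tilde\Lambda=A$, and the points of $\Pi$ have distinct times lying outside $J\cup\{\eps=0\}$, the measure $\tilde\Lambda$ is almost surely a hazard.

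\begin{remark}\label{rem:discrete}
Suppose that $E=\{1,\ldots,k\}$, that $F_0$ lives on integer times, and that $R$ is diagonal with $m(t)=1/\omega_t$. Then only the last term of \eqref{eq:hazard} is present, and $W_t$ is Dirichlet with parameters $\omega_t(S_0(t),\Delta F_0(t,1),\ldots,\Delta F_0(t,k))$, where $\Delta F_0(t,c)=F_0(\{(t,c)\})$. Any sequence of positive Dirichlet parameters can be written in this way, so we recover the process of \citet{APM}. Their recurrence condition is $F_0(\{\infty\})=0$. A non-diagonal $K_t$ pools causes: mass given to a pool at time $t$ is divided among its members in fixed proportions.
\end{remark}

The first lemma is the usual beta process update. We include a proof because $A$ may have a dense set of atoms and $\eps$ is only measurable.

\begin{lemma}\label{lem:update}
We have $\Ex\tilde F=F_0$. Consider a sample from $\tilde F$, possibly right-censored at fixed times. Let $N$ be the counting measure of the observed failures, and let $Y(t)$ be the number of patients whose failure and censoring times are both at least $t$. Then the posterior law of $\tilde\Lambda$ is
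\begin{equation}\label{eq:update}
Q\left(\frac{A+\eps N}{1+\eps Y},\ \frac{\eps}{1+\eps Y}\right).
\end{equation}
\end{lemma}

\begin{proof}
Composing two updates of the form \eqref{eq:update} adds their $N$'s and their $Y$'s, so it suffices to treat one patient.

For an interval $I$, let $\tilde S_I$ be the product integral of $\tilde\Lambda$ over $I$. It is a deterministic factor times
\[
\prod_{(s,c,w)\in\Pi,\ s\in I}(1-w)\prod_{s\in J\cap I}W_s(\{0\}).
\]
By independence and the Poisson Laplace functional, $\Ex\tilde S_I$ is the product integral of $A$ over $I$. When this is positive, weighting by $\tilde S_I$ preserves independence, multiplies $\nu$ by $1-w$ on $I$, and adds $\delta_0$ to the parameter of $W_s$ for $s\in J\cap I$. This is \eqref{eq:update} with $Y=\one_I$ and $N=0$. It covers a censored observation and the observation $\infty$.

For a failure we weight by $\tilde F(dt,dc)=\tilde S_{(0,t)}\tilde\Lambda(dt,dc)$. The first factor acts on $(0,t)$ as above and contributes $S_0(t-)$. For the second, take the three terms of \eqref{eq:hazard} in turn. The first term is deterministic. For the second, the Mecke formula \citep[Theorem 4.1]{LP} adds to $\Pi$ an independent point distributed according to $w\,\nu(dt,dc,dw)$. This measure is $A(dt,dc)$ times the $\mathrm{Beta}(1,1/\eps(t))$ law, so the point is a fixed atom with Dirichlet parameter $\delta_c+\delta_0/\eps(t)$. For the third, weighting by $W_t(dc)$ contributes $a_t(dc)$ and adds $\delta_c$ to the parameter of $W_t$ \citep{Ferguson}. In all cases the marginal weight is $S_0(t-)A(dt,dc)=F_0(dt,dc)$, and the conditional law is \eqref{eq:update} with $Y=\one_{(0,t]}$ and $N=\delta_{(t,c)}$.
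\end{proof}

\begin{lemma}\label{lem:rows}
Let $R$ be compatible with $F_0$. Draw $(T,C)$ from $F_0$ and, if $T<\infty$, draw $D$ from $K_T(C,\cdot)$. Then $K_T(D,\cdot)=K_T(C,\cdot)$ almost surely on $\{T<\infty\}$.
\end{lemma}

\begin{proof}
For continuous $f$ put $U=K_Tf(C)$ and $V=K_Tf(D)$, both taken to be zero if $T=\infty$. By \eqref{eq:compatible}, $\Ex[V\mid T,C]=U$ and $\Ex V^2=\Ex U^2$. Hence $U=V$ almost surely. Let $f$ range over a countable dense set.
\end{proof}

\section{Predictive characterisation}\label{sec:pred}

A \emph{history} $x$ is a finite multiset of points of $\X$, and $x+y$ is $x$ with the point $y$ added. Let $N_x$ be the counting measure of the finite points of $x$, and let $Y_x(t)$ be the number of points of $x$ with time at least $t$. A \emph{prediction rule} is a measurable family of regular probabilities $p_x$ on $\X$, with hazards $\Lambda_x$ and survival functions $S_x$. It \emph{generates} $(X_n)_{n\ge1}$ if $X_1\sim p_\emptyset$ and $X_{n+1}$ has conditional law $p_{X_1+\cdots+X_n}$ given the past. The \emph{urn rule} with parameters $(R,F_0)$ is
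\begin{equation}\label{eq:urn}
\Lambda_x(dt,de)=\frac{(F_0+N_xR)(dt,de)}{S_0(t-)+m(t)Y_x(t)}
=\frac{(A+\eps N_xK)(dt,de)}{1+\eps(t)Y_x(t)} .
\end{equation}

This rule can be read as follows. The urn at time $t$ initially holds mass $S_0(t)$ of colour $0$ and mass $F_0(dt,dc)$ of colour $c$. A patient visits the urns in order. If colour $0$ is drawn, mass $m(t)$ of that colour is added and the patient moves on. If $c\in E$ is drawn, $R_t(c,\cdot)$ is added and the patient fails from cause $c$. In the setting of Remark \ref{rem:discrete}, multiplying all masses in urn $t$ by $\omega_t$ gives the urn scheme of \citet{APM}.

\begin{definition}
A prediction rule is
\begin{enumerate}
\item \emph{coherent} if $p_x(dy)p_{x+y}(dy')$ is symmetric in $(y,y')$ for every $x$;
\item \emph{local} if, for every $x$ and $y=(t,c)$, we have $\Lambda_{x+y}=\Lambda_{x+\infty}$ on $(0,t)\times E$ and $\Lambda_{x+y}=\Lambda_x$ on $(t,\infty)\times E$;
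\item \emph{left-continuous} if $(t,c)\mapsto p_{x+(t,c)}$ is left-continuous for every $x$;
\item \emph{continuous} if $x\mapsto p_x$ is continuous on $\X^n$ for every $n$.
\end{enumerate}
\end{definition}

Coherence is the exchangeability condition of \citet{FLR}, imposed at every history. Locality says that a patient counts only as being at risk before failing, and does not count afterwards. It says nothing about how a failure changes the hazard at its own time, or about how the hazard depends on the number at risk.

We first show that urn rules have these properties.

\begin{lemma}\label{lem:urn}
If $R$ is compatible with $F_0$, the urn rule generates an exchangeable sequence with prior $\SBS(R,F_0)$. The rule is coherent and local.
\end{lemma}

\begin{proof}
Let $(T_i,C_i)$ be a sample from $\tilde F$, and draw $D_i$ independently from $K_{T_i}(C_i,\cdot)$. Put $X_i=(T_i,D_i)$, or $X_i=\infty$ if $T_i=\infty$. Then $(X_i)$ is a sample from $\tilde FK$. Let $\tilde x$ and $x$ be the histories formed by the first $n$ terms of the two samples. By Lemma \ref{lem:update}, the law of $X_{n+1}$ given all these terms has hazard $(A+\eps N_{\tilde x})K/(1+\eps Y_x)$. Now $AK=A$, and $N_{\tilde x}K=N_xK$ almost surely by Lemma \ref{lem:rows}. So this hazard is \eqref{eq:urn}, which depends on $x$ alone. This proves the first assertion.

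For any fixed $x$, the rule $x'\mapsto p_{x+x'}$ is the urn rule with centre $p_x$ and reinforcement $R_tS_x(t-)/(S_0(t-)+m(t)Y_x(t))$. This reinforcement has the same $K$, and it is compatible with $p_x$ because $\Lambda_xK=\Lambda_x$. The first assertion therefore gives coherence. Locality is immediate from \eqref{eq:urn}.
\end{proof}

\begin{lemma}\label{lem:cont}
If $R$ is continuous, or left-continuous, then so is the urn rule.
\end{lemma}

\begin{proof}
At finite times, $p_x=L_x\cdot(F_0+N_xR)$, where $L_x(s)=S_x(s-)/(S_0(s-)+m(s)Y_x(s))$. Let $x_j\to x$ in $\X^n$. In the left-continuous case, assume that the times converge from the left. Fix $\tau$ larger than all finite times of $x$. Around each distinct such time $t$ take the window $(t-\delta,t+\delta]$, or $(t-\delta,t]$ in the left-continuous case, with $\delta$ so small that the windows are disjoint and lie in $(0,\tau)$. Let $m^\delta$ equal $m(t)$ on the window of $t$ and equal $m$ elsewhere. Define $S^\delta$ and $L^\delta$ with $m^\delta$ in place of $m$.

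On $(0,\tau]$ the denominator in \eqref{eq:urn} is at least $S_0(\tau)$. So the all-cause hazards built from $m$ and $m^\delta$ differ there, in total variation, by at most a constant times $\sup|m-m^\delta|$, uniformly over histories of size $n$. Their product integrals differ by no more than this. Hence $L^\delta_{x'}(s)\to L_{x'}(s)$ as $\delta\to0$, uniformly in $s\le\tau$ and $x'\in\X^n$.

On a window $(u,v]$, where $m^\delta$ is a constant $m$, the denominator of the all-cause hazard is the tail of the numerator, counting mass at $\infty$. Therefore
\[
\frac{S^\delta_{x'}(s)}{S^\delta_{x'}(u)}=\frac{S_0(s)+mY_{x'}(s+)}{S_0(u)+mY_{x'}(u+)},\qquad u\le s\le v .
\]
Thus $L^\delta_{x'}$ is constant on each window, and it does not change when points of $x'$ move within their windows. For large $j$ it follows that $L^\delta_{x_j}=L^\delta_x$ on $(0,\tau]$.

Letting $\delta\to0$, we find that $L_{x_j}\to L_x$ uniformly on $(0,\tau]$, and that $L_{x_j}(t_j)\to L_x(t)$ whenever a time $t_j$ of $x_j$ converges to a finite time $t$ of $x$. Hence $p_{x_j}(f)\to p_x(f)$ for bounded continuous $f$ vanishing beyond $\tau$. As $\tau$ is arbitrary, $p_{x_j}\to p_x$.
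\end{proof}

We turn to the converse. In the next four lemmas, $p$ is any coherent, local and left-continuous rule, and $F_0=p_\emptyset$. Let $A_r$ and $S_r$ be the hazard and survival function after $r$ observations equal to $\infty$, so that $A_0=A$. For a finite multiset $z$ of causes, of size $\#z$, let $x(t,z,r)$ consist of the points $(t,c)$, $c\in z$, and $r$ copies of $\infty$. Put
\[
h_t(z,r;de)=\Lambda_{x(t,z,r)}(\{t\},de),\qquad g_t(z,r)=1-|h_t(z,r)|>0 .
\]
These quantities determine the rule. Indeed, by locality we may delete the points before a given time and move those after it to $\infty$. So, for any history $x$,
\begin{equation}\label{eq:localform}
\Lambda_x(dt,\cdot)=A_{Y_x(t)}(dt,\cdot)\ \text{ off the times of }x,\qquad \Lambda_x(\{t\},\cdot)=h_t(z,Y_x(t+)),
\end{equation}
where $z$ lists the causes recorded in $x$ at time $t$.

\begin{lemma}\label{lem:coherence}
\begin{enumerate}
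\item[(a)] $g_t(c,r)A_r(dt,dc)=g_t(\emptyset,r)A_{r+1}(dt,dc)$.
\item[(b)] The measure $A(dt,dc)h_t(c,0;de)$ is symmetric in $(c,e)$.
\item[(c)] Fix $t$ and an initial pair $(z,r)$. Draw colours $\xi_1,\xi_2,\ldots$ successively from $h_t(z,r)+g_t(z,r)\delta_0$, adding each colour in $E$ to $z$ and increasing $r$ by one at each $0$. Then $(\xi_i)$ is exchangeable.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $y,y'$ successively from the rule, starting from $r$ copies of $\infty$. On $\{T(y)<T(y')\}$ the law of $y$ is $S_r(t-)A_r(dt,dc)S_{r+1}(t-)g_t(c,r)$. On $\{T(y')<T(y)\}$ the law of $y'$ is $S_r(t)S_{r+1}(t-)A_{r+1}(dt,dc)$. These are equal by coherence, which gives (a). For $r=0$, the joint law on $\{T(y)=T(y')<\infty\}$ is $S_0(t-)S_1(t-)A(dt,dc)h_t(c,0;de)$, which gives (b).

For (c), start from $x(t,z,r)$ and put $q=r+\#z$. The symmetric event $\{T(y)\ge t,\ T(y')\ge t\}$ has probability $S_q(t-)S_{q+1}(t-)>0$. Conditionally on it, the colours of the two patients at time $t$ have the law of $(\xi_1,\xi_2)$. This law is therefore symmetric for every initial pair. Since each draw depends on the earlier ones only through $(z,r)$, the law of $(\xi_i)$ is invariant under all adjacent transpositions.
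\end{proof}

The next lemma separates the effect of a failure from any atom that the prior has at the same time.

\begin{lemma}\label{lem:germ}
The limit $H_t(c,r)=\lim h_s(c',r)$, as $(s,c')\to(t,c)$ with $s<t$, exists and is left-continuous in $(t,c)$. Moreover $G_t(c,r)=1-|H_t(c,r)|$ is positive, and
\begin{equation}\label{eq:compose}
\begin{aligned}
h_t(z+c,r)&=H_t(c,r+\#z)+G_t(c,r+\#z)\,h_t(z,r),\\
g_t(z+c,r)&=G_t(c,r+\#z)\,g_t(z,r).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $x=x(t,z,r)$ and $q=r+\#z$. For $s<t$, the hazard of $p_{x+(s,c')}$ is $A_{q+1}$ before $s$, $h_s(c',q)$ at $s$, $A_q$ on $(s,t)$, $h_t(z,r)$ at $t$, and $A_r$ after $t$. The subprobabilities on $E$ form a compact set. Let $H$ be a limit point of $h_s(c',q)$. Both $A_{q+1}([s,t)\times E)$ and $A_q((s,t)\times E)$ tend to zero. So, along the corresponding sequence, $p_{x+(s,c')}$ converges to a probability whose restriction to time $t$ is
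\[
S_{q+1}(t-)\big[H+(1-|H|)h_t(z,r)\big].
\]
By left-continuity this probability is $p_{x+(t,c)}$, so the bracket equals $h_t(z+c,r)$. Taking $z=\emptyset$ and $r=q$, total masses give $1-|H|=g_t(c,q)/g_t(\emptyset,q)>0$, and the same identity then determines $H$. Hence the limit exists and \eqref{eq:compose} holds.

If $(t_j,c_j)\to(t,c)$ with $t_j\le t$, choose $s_j\in(t_j-1/j,t_j)$ with $h_{s_j}(c_j,r)$ within $1/j$ of $H_{t_j}(c_j,r)$, in a metric for weak convergence. This shows that $H_{t_j}(c_j,r)\to H_t(c,r)$.
\end{proof}

Write $P_t(c,\cdot)=H_t(c,0)$, a kernel on $E$, and $\eta(t)=\min_c P_t(c,E)<1$.

\begin{lemma}\label{lem:solve}
For every $t$, $c$ and $r$,
\begin{equation}\label{eq:solve}
P_t^2=\eta(t)P_t,\qquad H_t(c,r)=\frac{P_t(c,\cdot)}{1+r\eta(t)},\qquad \eta(t)\big[P_t(c,E)-\eta(t)\big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be continuous. By left-continuity and compactness, $P_tf$ is continuous and $P_sf\to P_tf$ uniformly as $s\uparrow t$. Hence $\eta$ is left-continuous, and all three identities pass to limits from the left. Since $a_t\neq0$ for only countably many $t$, we may assume $a_t=0$. We drop $t$ from the notation.

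By Lemma \ref{lem:coherence}(a) the measures $A_r$ are equivalent. Thus $h(\emptyset,r)=0$, and $h(c,r)=H(c,r)$ by \eqref{eq:compose}. Start the sequence of Lemma \ref{lem:coherence}(c) from $(c,r)$, and equate the probabilities of $\{\xi_1\in de,\xi_2=0\}$ and $\{\xi_1=0,\xi_2\in de\}$. Since $g(c+e,r)=G(e,r+1)G(c,r)$, we obtain
\begin{equation}\label{eq:shift}
H(c,r+1;de)=G(e,r+1)\,H(c,r;de).
\end{equation}
Put $\gamma(c)=G(c,1)$, a continuous function. Applying \eqref{eq:compose} in both orders gives
\begin{equation}\label{eq:orders}
h(c+c',0)=H(c,1)+\gamma(c)P(c',\cdot)=H(c',1)+\gamma(c')P(c,\cdot).
\end{equation}
By \eqref{eq:shift}, the second equality reads
\begin{equation}\label{eq:swap}
\big[\gamma(e)-\gamma(c')\big]P(c,de)=\big[\gamma(e)-\gamma(c)\big]P(c',de).
\end{equation}

\emph{Case 1: $\gamma$ is constant.} Computing $g(c+c',r)$ in both orders shows that $G(c,r)/G(c',r)$ does not depend on $r$. It equals $1$ at $r=1$, so $\eta_r=|H(c,r)|$ does not depend on $c$, and $\eta_0=\eta$. Total masses in \eqref{eq:shift} give $\eta_{r+1}=(1-\eta_{r+1})\eta_r$, whence $\eta_r=\eta/(1+r\eta)$. Then \eqref{eq:shift} gives $H(c,r)=P(c,\cdot)/(1+r\eta)$. Starting from $(c,0)$, the law of $(\xi_1,\xi_2)$ on $E^2$ is, by \eqref{eq:orders},
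\[
P(c,de)\big[P(c,de')+P(e,de')\big]/(1+\eta).
\]
Hence $P(c,de)P(e,de')$ is symmetric in $(e,e')$. Equating its two marginals gives $P^2=\eta P$.

\emph{Case 2: $\gamma$ is not constant.} Let $M$ be the set where $\gamma$ attains its maximum $\gamma^*$, and let $c$ minimize $\gamma$. For $c'\in M$, the left side of \eqref{eq:swap} is nonpositive and the right side is nonnegative, so both vanish. Thus $P(c,E\setminus M)=0$, and $P(c',M)=0$ for all $c'\in M$. Since $\gamma(c)<1$, we have $H(c,1)\ne0$, and so $P(c,M)>0$ by \eqref{eq:shift}. For $c'\in M$, equations \eqref{eq:shift} and \eqref{eq:orders} give $h(c+c',0;M)=\gamma^*P(c,M)$. Starting from $(c,0)$, therefore,
\[
\Pr(\xi_1\in M,\ \xi_2\in M)=\gamma^*\Pr(\xi_1\in M)^2 .
\]
The sequence $(\xi_i)$ is infinite and exchangeable, so de Finetti's theorem and Jensen's inequality force $\gamma^*=1$.

Consequently $H(c',1)=0$ for $c'\in M$. As $G>0$, \eqref{eq:shift} gives $H(c',r)=0$ for all $r$. In particular $\eta=0$. Now \eqref{eq:swap}, with $c'\in M$ and arbitrary $c$, shows that every $P(c,\cdot)$ is concentrated on $M$. Hence $P^2=0$. Finally, $G(e,r)=1$ on $M$, so \eqref{eq:shift} gives $H(c,r)=P(c,\cdot)$.
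\end{proof}

We can now identify the reinforcement. Define
\[
R_t=\one\{\eta(t)>0\}\,\frac{S_0(t-)}{1-\eta(t)}\,P_t,\qquad
Z=\{(t,c):\eta(t)=0,\ P_t(c,E)>0\}.
\]
By \eqref{eq:solve}, $R$ is a reinforcement with $\eps=\eta/(1-\eta)$ and $K_t^2=K_t$.

\begin{lemma}\label{lem:identify}
The reinforcement $R$ is left-continuous and compatible with $F_0$, and $F_0(Z)=0$. For every history $x$ with no point in $Z$, the hazard $\Lambda_x$ is given by \eqref{eq:urn}. If $p$ is continuous, then so is $R$.
\end{lemma}

\begin{proof}
Left-continuity of $R$ follows from that of $P$ and $\eta$. At a time with $\eta(t)=0$, use that $m(s)\to0$ as $s\uparrow t$.

By \eqref{eq:compose}, $h_t(c,0)=P_t(c,\cdot)+(1-P_t(c,E))a_t$. The measure $A(dt,dc)a_t(de)$ equals $\sum_s\delta_s(dt)a_s(dc)a_s(de)$, so it is symmetric in $(c,e)$. By Lemma \ref{lem:coherence}(b), so is
\[
\mu(dt,dc,de)=A(dt,dc)\big[P_t(c,de)-P_t(c,E)\,a_t(de)\big].
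\]
Restrict time to $(0,\tau]$, so that $\mu$ is a finite signed measure. It vanishes on $\{(t,c)\notin Z,\ (t,e)\in Z\}$, since $P_t(c,\cdot)=0$ there. If $(t,c)\in Z$, then $P_t^2=0$, so $P_t(c,\cdot)$ is concentrated on $\{e:(t,e)\notin Z\}$. By symmetry,
\[
0=\mu\{(t,c)\in Z,\ (t,e)\notin Z\}\ \ge\ \int_{Z\cap\{t\le\tau\}}P_t(c,E)\,(1-|a_t|)\,A(dt,dc).
\]
The integrand is positive, so $A(Z)=0$ and $F_0(Z)=0$. On $\{\eta>0\}$ we have $P_t(c,E)=\eta(t)$, so $A(dt,dc)P_t(c,de)$ is symmetric there. Equating its marginals gives $AK=A$ on $\{\eta>0\}$. Elsewhere $K_t$ is the identity. Thus $R$ is compatible with $F_0$.

For $(t,c)\notin Z$, \eqref{eq:solve} becomes
\[
H_t(c,r)=\frac{\eps(t)K_t(c,\cdot)}{1+(r+1)\eps(t)},\qquad G_t(c,r)=\frac{1+r\eps(t)}{1+(r+1)\eps(t)} .
\]
Lemma \ref{lem:coherence}(a) and \eqref{eq:compose} give $A_{r+1}(dt,dc)=G_t(c,r)A_r(dt,dc)$. Since $A(Z)=0$, we get $A_r=A/(1+r\eps)$, and in particular $h_t(\emptyset,r)=a_t/(1+r\eps(t))$. If $(t,c)\notin Z$ for all $c\in z$, induction on $\#z$ in \eqref{eq:compose} now gives
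\[
h_t(z,r)=\frac{a_t+\eps(t)\sum_{c\in z}K_t(c,\cdot)}{1+(r+\#z)\eps(t)} .
\]
Together with \eqref{eq:localform}, this is \eqref{eq:urn}.

Finally, suppose that $p$ is continuous. Let $(s,c')\to(t,c)\notin Z$ with $s>t$. The hazard of $p_{(s,c')}$ is $A_1$ before $s$, $h_s(c',0)$ at $s$, and $A$ after $s$. As in Lemma \ref{lem:germ}, every limit point $H$ of $h_s(c',0)$ satisfies $h_t(c,0)=h_t(\emptyset,1)+g_t(\emptyset,1)H$. By \eqref{eq:urn}, the only solution is $R_t(c,\cdot)/(S_0(t)+m(t))$. Since $P_s(c',\cdot)$ is the limit of $h_u(c',0)$ as $u\uparrow s$, it follows that
\[
P_s(c',\cdot)\longrightarrow \frac{R_t(c,\cdot)}{S_0(t)+m(t)} .
\]
If $m(t)=0$, choose $c$ with $P_t(c,E)=0$. Then $\eta(s)\to0$, and so $m(s)\to0$. If $m(t)>0$, the convergence holds for every $c$. Then $\eta(s)\to m(t)/(S_0(t)+m(t))>0$, and since $S_0(s-)\to S_0(t)$ we get $R_s(c',\cdot)\to R_t(c,\cdot)$. Thus $R$ is also continuous from the right.
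\end{proof}

\begin{theorem}\label{thm:main}
Let $(X_n)_{n\ge1}$ be a random sequence in $\X$ such that the law $F_0$ of $X_1$ is regular. The following are equivalent.
\begin{enumerate}
\item[(i)] The sequence is generated by a coherent, local and left-continuous prediction rule.
\item[(ii)] It is generated by the urn rule \eqref{eq:urn}, for some left-continuous reinforcement $R$ compatible with $F_0$.
\item[(iii)] It is exchangeable with prior $\SBS(R,F_0)$, for some left-continuous reinforcement $R$ compatible with $F_0$.
\end{enumerate}
The equivalence remains true if ``left-continuous'' is replaced by ``continuous'' in all three statements.
\end{theorem}

\begin{proof}
Lemma \ref{lem:urn} shows that (ii) and (iii) describe the same law. Lemmas \ref{lem:urn} and \ref{lem:cont} show that (ii) implies (i). Assume (i), and take $R$ and $Z$ from Lemma \ref{lem:identify}. The urn rule never gives mass to $Z$, because $F_0(Z)=0$ and $m(t)=0$ whenever $(t,c)\in Z$. By induction on $n$, almost surely no $X_n$ lies in $Z$ and the conditional law of $X_{n+1}$ is given by the urn rule. This is (ii). The same lemmas cover the continuous case.
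\end{proof}

\begin{remark}
The set $Z$ need not be empty. Take $E=\{1,2\}$, and let $F_0$ be exponential in time and concentrated on cause $1$. Let $p_x$ also be concentrated on cause $1$, with $S_x(t)=S_0(t)2^{-N_x((0,t]\times\{2\})}$. This rule is coherent, local and continuous. It generates an i.i.d.\ sequence, and it departs from the urn rule only after a failure from cause $2$, which has probability zero.
\end{remark}

In discrete time we obtain a converse to Theorem 3.1 of \citet{APM}.

\begin{corollary}\label{cor:discrete}
Let $E=\{1,\ldots,k\}$, and let $(X_n)$ be a sample from a random probability $F$ on $\{1,2,\ldots\}\times E$ whose mean charges every point. Assume that, for each integer $t\ge1$, none of $S(t),\Delta F(t,1),\ldots,\Delta F(t,k)$ is almost surely a constant multiple of another. Then $F$ is a subdistribution beta-Stacy process in the sense of \citet{APM} if and only if $(X_n)$ is generated by a coherent, local and left-continuous rule. In that case the rule can be chosen continuous.
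\end{corollary}

\begin{proof}
For their process, interpolate the values $m(t)=1/\omega_t$ of Remark \ref{rem:discrete} continuously and take $R$ diagonal. Theorem \ref{thm:main} gives a continuous rule.

Conversely, Theorem \ref{thm:main} gives $F\sim\SBS(R,F_0)$. Fix an integer $t$. If $m(t)=0$, then $\Delta F(t,1)/S(t)$ is constant, so $m(t)>0$. By Lemma \ref{lem:rows}, rows $e$ and $e'$ of the matrix $K_t$ are equal whenever $K_t(e,e')>0$. Suppose that $K_t(c,d)>0$ with $c\ne d$. Then every row with a nonzero entry in column $c$ or column $d$ equals row $c$. These two columns are therefore proportional, and $\Delta F(t,c)$ is a constant multiple of $\Delta F(t,d)$. This is excluded, so $K_t$ is the identity and Remark \ref{rem:discrete} applies.
\end{proof}

Statement (i) of Theorem \ref{thm:main} constrains the rule at histories outside the support of the sample. Some such requirement is needed on a grid, where every function is continuous. When $F_0$ has full support it can be removed, together with half of locality. Let $X^t$ equal $X$ if $T(X)\le t$, and $\infty$ otherwise. We call $(X_n)$ \emph{non-anticipative} if, for all $n$, $t$ and Borel $B\subset(0,t]\times E$,
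\[
\Pr(X_{n+1}\in B\mid X_1,\ldots,X_n)=\Pr(X_{n+1}\in B\mid X_1^t,\ldots,X_n^t)\quad\text{almost surely}.
\]
This holds whenever the random hazard has independent increments in time, because the likelihood then factorizes at $t$ into functions of independent parameters.

\begin{theorem}\label{thm:full}
Let $(X_n)$ be exchangeable, and suppose that the law $F_0$ of $X_1$ has full support in $\X$. The prior is $\SBS(R,F_0)$ for a continuous compatible $R$ if and only if $(X_n)$ is non-anticipative and its predictive distributions have versions $p_x$, $x\in\X^n$, which are regular probabilities and are continuous in $x$.
\end{theorem}

\begin{proof}
The ``only if'' part follows from \eqref{eq:urn} and Lemmas \ref{lem:urn} and \ref{lem:cont}. For the ``if'' part, by Theorem \ref{thm:main} it suffices to show that $p$ is a coherent and local rule. Write $T_i=T(X_i)$.

We first show that $(X_1,\ldots,X_n)$ has full support. Every nonempty open subset of $\X^n$ contains a product of nonempty open sets $B_j=I_j\times U_j$, where the $I_j$ are disjoint bounded intervals. By exchangeability we may order the intervals from the latest to the earliest. With $t=\sup I_j$, non-anticipation gives
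\[
\Pr(X_i\in B_i,\ i\le j)=\Pr(X_i\in B_i,\ i<j)\,\Pr(X_j\in B_j\mid T_1,\ldots,T_{j-1}>t).
\]
Since $F_0(B_j)>0$ and the predictions are regular, $\Pr(X_1\in B_j,\ T_2,\ldots,T_j>t)>0$. By exchangeability the last factor above is positive, and full support follows by induction on $j$.

Consequently, an identity between continuous functions on $\X^n$ that holds almost surely on an open set holds everywhere on that set. We will also use that $x\mapsto\int u(x,y)p_x(dy)$ is continuous for bounded continuous $u$. By exchangeability, $p_x$ is symmetric in the coordinates of $x$, and $p_x(dy)p_{x+y}(dy')$ is symmetric in $(y,y')$, for almost every $x$. Testing against bounded continuous functions extends both facts to all $x$. So $p$ is a coherent rule.

Fix $t$. Let $f,\varphi,\psi$ be bounded and continuous, with $f=0$ on $\{T\ge t\}$, $\varphi=\psi=0$ on $\{T\le t\}$, and $\psi>0$ on $\{T>t\}$. On $\{T(y)>t\}$, non-anticipation shows that $p_{x+y}(f)$ is almost surely a function of $x$ alone. Hence
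\[
p_{x+y}(f)\,p_x(\psi)=\int\psi(y')\,p_{x+y'}(f)\,p_x(dy')
\]
almost surely on this open set, and therefore everywhere on it. Since $p_x(\psi)>0$, we get $p_{x+y}(f)=p_{x+\infty}(f)$. Letting $t\uparrow T(y)$ gives the first half of locality.

For Borel $B\subset(0,t)\times E$, coherence and the first half of locality give
\[
\int_Bp_{x+y}(\varphi)\,p_x(dy)=\int\varphi(y')\,p_{x+y'}(B)\,p_x(dy')=p_x(\varphi)\,p_{x+\infty}(B),
\]
and likewise for $\psi$. Hence $p_{x+y}(\varphi)p_x(\psi)=p_{x+y}(\psi)p_x(\varphi)$ almost surely on the open set $\{T(y)<t\}$, and therefore everywhere on it. So $p_{x+y}$ and $p_x$ are proportional on $\{T>t\}$ and have the same hazard there. Letting $t\downarrow T(y)$ gives the second half.
\end{proof}

\begin{remark}
Theorem \ref{thm:full} allows $F_0$ to be purely atomic. For instance, suppose that $E$ is finite, that $F_0$ lives on the rational times and charges each of them for every cause, and that the hazard has independent jump vectors with unspecified laws. If the predictions are regular and continuous, then each jump vector is Dirichlet, up to pooling of causes, or is deterministic. Moreover, the reciprocal precisions $1/\omega_t$ extend continuously to $(0,\infty)$.
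\end{remark}

\section{Posterior distributions and censoring}\label{sec:post}

The class characterized by Theorem \ref{thm:main} is conjugate. The following result extends Theorem 4.1 of \citet{APM}.

\begin{theorem}
Let $F\sim\SBS(R,F_0)$, and consider a sample from $F$, possibly right-censored at fixed times. Define $N$ and $Y$ from this sample as in Lemma \ref{lem:update}. The posterior law of $F$ is $\SBS(R^*,F^*)$, where $F^*$ has hazard $A^*$ and survival function $S^*$, and
\[
A^*(dt,dc)=\frac{(F_0+NR)(dt,dc)}{S_0(t-)+m(t)Y(t)},\qquad
R^*_t=\frac{S^*(t-)}{S_0(t-)+m(t)Y(t)}\,R_t .
\]
If $R$ is left-continuous, then so is $R^*$.
\end{theorem}

\begin{proof}
The reinforcement $R^*$ has the same $K$ as $R$, and $A^*K=A^*$, so it is compatible with $F^*$. Its function $\eps^*$ is $\eps/(1+\eps Y)$. Introduce the latent causes $C_i$ of the observed failures $(T_i,D_i)$, as in Lemma \ref{lem:urn}, and let $\tilde N$ count the pairs $(T_i,C_i)$. Given these and the data, $\tilde\Lambda$ has law $Q((A+\eps\tilde N)/(1+\eps Y),\eps^*)$. This differs from $Q(A^*,\eps^*)$ only in the Dirichlet parameters at the failure times, which contain $\delta_{C_i}$ in place of $K_{T_i}(D_i,\cdot)$.

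Now $\tilde\Lambda K$ depends on $W_t$ only through its image under the map $c\mapsto K_t(c,\cdot)$, with colour $0$ kept apart. This image is a Dirichlet process whose parameter is the image of the original one. By Lemma \ref{lem:rows}, the images of $\delta_{C_i}$ and $K_{T_i}(D_i,\cdot)$ are almost surely both the unit mass at $K_{T_i}(C_i,\cdot)$. Thus the conditional law of $F$ is $\SBS(R^*,F^*)$, and it does not involve the latent causes. The last assertion holds because $Y(t)$, $S_0(t-)$ and $S^*(t-)$ are left-continuous.
\end{proof}

\begin{remark}
A censoring at a time where $m>0$ creates a jump in $R^*$ even if $R$ is continuous. This is the reason for stating Theorem \ref{thm:main} for left-continuous rules as well. It matches the convention that failures precede censorings recorded at the same time.
\end{remark}

\section{Relation with other prior processes}

\subsection{Relation with the beta-Stacy and harmonic processes}

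If $E$ is a single point, then $\SBS(R,F_0)$ is the beta-Stacy process with mean $F_0$ and precision $\omega=1/m$. By Theorem \ref{thm:full}, among all neutral to the right priors whose mean has full support, those with regular continuous predictions are exactly the beta-Stacy processes with continuous precision $\omega:(0,\infty)\to(0,\infty]$. If the process is also time-homogeneous, then $A$ and $A_1=A/(1+\eps)$ are multiples of Lebesgue measure, so $\eps$ is constant. This gives the harmonic process for $\eps>0$ and the i.i.d.\ exponential sequence for $\eps=0$, as found by \citet{DM}.

\subsection{Relation with the beta-Dirichlet process}

Let $E=\{1,\ldots,k\}$ with $k\ge2$. The beta-Dirichlet process of \citet{KJW} divides each jump of the all-cause hazard among the causes by an independent Dirichlet vector. In discrete time, let the jump at $t$ be $\mathrm{Beta}(\beta_{t,1},\beta_{t,2})$ and let the vector have parameters $\gamma_{t,1},\ldots,\gamma_{t,k}$. \citet[Section 5.3]{APM} observed that this prior is theirs exactly when $\beta_{t,1}=\sum_c\gamma_{t,c}$ for all $t$. By Corollary \ref{cor:discrete}, this constraint is also exactly the condition for the predictions to extend to a coherent, local and continuous rule.

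If the prior mean has no atoms in time, a jump of $\SBS(R,F_0)$ at time $t$ is divided according to one of the $k$ deterministic vectors $K_t(c,\cdot)$. A beta-Dirichlet process with nondegenerate Dirichlet vectors is therefore not of this form. If its mean also has full support, Theorem \ref{thm:full} shows that its predictions have no regular continuous version.

\subsection{Relation with measure-valued P\'olya urns}

If $m$ is constant, the urn rule reduces at finite times to $p_x=(F_0+N_xR)/(1+nm)$, where $n$ is the size of $x$. This is a kernel based Dirichlet sequence in the sense of \citet{Berti}. \citet[Theorem 3.7]{SS} showed that exchangeability forces the normalized reinforcement of a measure-valued P\'olya urn to be a conditional distribution under the base measure. Condition \eqref{eq:compatible} is the counterpart of their conclusion. In Theorem \ref{thm:main}, however, the linear form of the reinforcement is part of the conclusion.

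\section{Concluding remarks}

We have shown that the urn construction of the subdistribution beta-Stacy process works on any time scale, and that it is forced by exchangeability, locality and continuity. The remaining choices are the prior mean, the strength of the reinforcement at each time, and the pooling of causes. In particular, all causes that can occur at a given time must be reinforced with the same total mass.

Some questions remain. We have excluded rules that give zero probability to survival beyond a finite time, and therefore boundary cases such as zero precision. Compactness of $E$ was used to obtain limit points in Lemma \ref{lem:germ} and extreme causes in Lemma \ref{lem:solve}, and we do not know whether it can be removed. Finally, the other two extensions proposed by \citet{APM}, to random reinforcement and to multi-state histories, are not treated here.

\end{document}
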